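\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Test}{\mathrm{Test}}

\begin{document}

\title{\huge The Feedback Needed for Timely Broadcast in Mobile Networks: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access point (AP) broadcasts updates to $N$ mobile users over arbitrarily varying channels. It chooses a power level in each slot to minimize energy plus the average age of information. Existing algorithms for this problem learn either every user's channel or none, and their competitive guarantees grow linearly in the ratio $\rho$ of the largest to the smallest transmission cost. This study determines what each amount of channel feedback is worth. The users share a noiseless tone channel, which the AP may query interactively $b$ times per slot on average. Each query returns a single bit. We show that the optimal randomized competitive ratio against an oblivious adversary, in the worst case over the weight given to energy, is $\Theta(\min\{\sqrt{\rho},\,1+1/b+(\Lambda/b)^{1/3}\})$. Here $\Lambda\le 1+\log_2N$ is an explicit count of well-separated power levels. Thus, for any power levels, one shared bit per slot achieves a ratio of $O((\log N)^{1/3})$, and $O(\log N)$ bits achieve an absolute constant. Both bounds are tight when the levels are dense and span a factor of $N$, even if every bit is replaced by a user's report of unlimited length. For such levels, a hard cap on the feedback in each slot must be $\Omega(N)$ to allow a constant ratio for all weights.
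\end{abstract}

\section{Introduction}
Traffic alerts, parking maps and similar services deliver the same changing information to many people on the move. The freshness of each person's copy is commonly measured by the \textit{age of information} \cite{kaul}. An access point (AP) can refresh many copies with one broadcast, and it can do so cheaply when many stale users happen to have good channels. To recognize those moments, however, it needs feedback. Collecting a report from every user in every slot would undo the scalability that makes broadcast attractive.

This study asks how much feedback is needed. We use the model of Hsu \cite{hsu}, in which $N$ users move arbitrarily, the AP selects among $M$ power levels, and the objective is the transmission cost plus the average age. That work gave one algorithm that sees all current channel states and another that sees none. Both were given the same competitive guarantee, of order $\rho$, the ratio of the largest to the smallest transmission cost, and they performed almost equally in simulations. This leaves open whether channel information helps and, if it does, whether the required amount must grow with the number of users.

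Related competitive analyses also treat the channel as either observed or hidden. For one user with an observed ON-OFF channel, see \cite{tseng,liu}. For one device with hidden costs, Hsu and Tseng \cite{hsutseng} proved that a ratio of order $\rho$ is optimal when the adversary also chooses the age increments. Unicast scheduling without energy costs was studied with hidden channels in \cite{banerjee} and with observed channels in \cite{mandal}. Feedback reduction has mainly been studied for throughput under stochastic fading \cite{gesbert,qin,johnston}. In particular, Qin and Berry \cite{qin} find the best of many independent channels with a constant expected number of mini-slots. Our task is different. The value of a broadcast depends on the combined staleness of everyone it reaches, which no single user knows, and there is no channel distribution from which to calibrate a threshold.

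Our main contribution is the complete trade-off between feedback and competitiveness, up to absolute constant factors. Suppose that the AP obtains $b$ bits per slot on average, from all users together, by querying a shared noiseless tone channel. For every $N$, every set of power levels and every $b\ge0$, the optimal randomized competitive ratio, in the worst case over the energy weight, is of order
\begin{align}
\Gamma(b)=\min\Bigl\{\sqrt{\rho},\ 1+\frac1b+\Bigl(\frac{\Lambda}{b}\Bigr)^{1/3}\Bigr\}, \label{eq:law}
\end{align}
where $\Gamma(0)=\sqrt\rho$ and $\Lambda\le1+\log_2\min\{N,\rho\}$ is defined in Section~\ref{sec:problem}. A single shared bit per slot therefore gives a ratio of $O((1+\log\rho)^{1/3})$, whereas the guarantee in \cite{hsu} is of order $\rho$ with all $N$ channel states. On the other hand, the competitive ratio and the feedback rate cannot both be bounded independently of the number of users and the power levels. A constant ratio takes $\Theta(\log N)$ bits per slot in the worst case. We also show that the feedback must have variable length, since a hard cap in every slot raises this worst-case requirement to $\Omega(N)$.

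\section{System Overview}

\subsection{Network Model}
The network, age and cost models are those of \cite{hsu}. There are $N$ users and $T$ slots. In slot $t$ the AP makes a decision $d(t)\in\{0,1,\dots,M\}$. It idles if $d(t)=0$ and otherwise broadcasts a fresh update at power level $d(t)$. The \textit{channel state} $s_i(t)\in\{1,\dots,M\}$ is the lowest level that user $i$ can decode in slot $t$. Hence user $i$ is \textit{served} exactly when $d(t)\ge s_i(t)$. The pattern $\mathbf s=(s_i(t))_{i,t}$ is arbitrary.

\subsection{Age Model}
The age of user $i$ starts at $a_i(0)=0$. Let $h_i(t)=a_i(t-1)+1$. Then $a_i(t)=0$ if the user is served in slot $t$, and $a_i(t)=h_i(t)$ otherwise. We write $h(t)=\max_ih_i(t)$ and set $h_i(0)=0$.

\subsection{Feedback Model}
Each user knows its own age and its own current channel state, for example from a downlink pilot. The AP knows neither, and it receives no acknowledgments. As in \cite{hsu}, the AP has a control channel that all users hear.

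Before choosing $d(t)$, the AP may open any finite number of \textit{mini-slots}, one after another. In a mini-slot, each user sends a tone or stays silent, based on its own observations, its own coin flips and the AP's announcements. The AP learns one bit: whether at least one tone was sent. The tone and control channels are noiseless, and we account for feedback by counting mini-slots rather than by charging energy. An algorithm has \textit{feedback rate} at most $b$ if, for all $T$ and $\mathbf s$, it opens at most $bT$ mini-slots in expectation.

\subsection{Problem Formulation}\label{sec:problem}
Level $k$ costs $C_k=\mathcal W\mathcal E_k$, where $0<\mathcal E_1\le\dots\le\mathcal E_M$ are the energies and $\mathcal W$ is their weight relative to age. Set $C_0=0$. We assume $C_1\ge1$ throughout, as the guarantee of \cite{hsu} also requires. The total cost of an algorithm $\pi$ is
\begin{align*}
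J(\mathbf s,\pi)=\sum_{t=1}^T\Bigl(C_{d(t)}+\frac1N\sum_{i=1}^Na_i(t)\Bigr).
\end{align*}
Let $\OPT(\mathbf s)$ be the minimum cost of a schedule chosen with $\mathbf s$ and $T$ known in advance. Every slot contains either a transmission or $N$ positive ages, so $\OPT(\mathbf s)\ge T$.

An online algorithm knows $N$ and the costs, but not $\mathbf s$ or $T$. It is \textit{$\gamma$-competitive} if $\E[J(\mathbf s,\pi)]\le\gamma\,\OPT(\mathbf s)$ for all $T$ and $\mathbf s$. The pattern is fixed before the coins are flipped, that is, the adversary is oblivious.

Two parameters govern the answer, and neither depends on $\mathcal W$. The first is $\rho=C_M/C_1$. The second, $\Lambda$, is the largest size of a set of levels in which any two costs differ by a factor of at least $2$ and at most $N$. Logarithms are to base $2$. Clearly
\begin{align*}
1\le\Lambda\le1+\log\min\{N,\rho\}.
\end{align*}
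Call the levels \textit{dense} if $C_{k+1}\le2C_k$ for all $k<M$. A greedy selection from level $1$ upward then gives $\Lambda\ge1+\lfloor\frac12\log\min\{N,\rho\}\rfloor$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\section{Scheduling Algorithm Design}\label{sec:design}
This section constructs, for each integer $R\ge1$, an $O(R)$-competitive algorithm with feedback rate $O(1/R+\Lambda/R^3)$. Section~\ref{sec:strength} defines the quantities that the AP tries to learn. Section~\ref{sec:scan} shows how to test $R^2$ power levels together. Section~\ref{sec:online} presents the scheduling algorithm, and Section~\ref{sec:agnostic} treats the case of no feedback.

We first thin the levels. Keep level $M$, and repeatedly keep the highest level whose cost is at most half that of the last one kept. Every level can be rounded up to a kept level of less than twice its cost. Thinning therefore at most doubles $\OPT$, and it does not increase $\Lambda$. Accordingly, Sections~\ref{sec:strength}--\ref{sec:online} and their proofs assume
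\begin{align}
C_{k+1}\ge2C_k\quad\text{for all }k<M. \label{eq:thin}
\end{align}

\subsection{Floor, Window and Strength}\label{sec:strength}
Each slot is \textit{active} independently with probability $1/R$. In other slots the AP neither listens nor transmits. In an active slot it tests some levels and \textit{accepts} those that appear to be worth their cost. Let $y_n$ be the cost of the highest level accepted in the $n$-th active slot, with $y_n=0$ if there is none, and let $y_0=R^2$. The \textit{floor} of the $n$-th active slot is
\begin{align}
\psi_n=\max_{0\le m<n}\frac{y_m}{(n-m+1)^2}. \label{eq:floor}
\end{align}
The AP may spend up to $\psi_n$ without any test. Because the denominators grow quadratically, this spending can be charged to earlier acceptances.

Let $D(t)$ be the smallest number in $\{R,2R,4R,\dots\}$ that is at least $h(t)$, and put
\begin{align*}
\ell(t)=\frac{D(t)^2}{2^{13}R^2N^3}.
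\end{align*}
If $t$ is the $n$-th active slot, its \textit{window} is the following interval of levels, where $C_{M+1}=\infty$:
\begin{align}
\{k:\ \psi_n<C_k\le D(t)^2,\ \ C_{k+1}\ge\ell(t)\}. \label{eq:window}
\end{align}
At most one of these levels costs less than $\ell(t)$. By Eq.~\eqref{eq:thin}, an interval $[z,Nz]$ contains at most $\Lambda$ costs, and an interval $[z,2z)$ contains at most one. The window thus has $O(\Lambda+\log R)$ levels.

A user whose state lies in the window is \textit{assigned} to that level. A user whose state lies below a nonempty window is assigned to the lowest level of the window. All other users are unassigned. The \textit{strength} and the \textit{height} of a window level $k$ are
\begin{align*}
x_k=\frac1{NC_k}\sum_{i\text{ assigned to }k}h_i(t)^2,\qquad
j(k)=\Bigl\lceil\log\frac{C_k}{\psi_n}\Bigr\rceil.
\end{align*}
The heights are distinct positive integers that increase with $k$.

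A level of strength above $1$ is paid for, up to a constant, by the age that its users have accumulated. Comparing accumulated age with transmission cost is the idea behind the baseline Greedy~2 in \cite{hsu}, and quadratic age weights are familiar from max-weight scheduling \cite{kadota,talak}. The difficulty here is that nobody knows the strengths.

\subsection{Testing a Block of Levels}\label{sec:scan}
Let $I$ be a set of window levels and let $\sigma>0$. Suppose that each user $i$ assigned to a level $k\in I$ independently sends a tone with probability $1-\exp(-h_i(t)^2/(\sigma NC_k))$. The AP then hears a tone with probability
\begin{align}
1-\exp\Bigl(-\frac1\sigma\sum_{k\in I}x_k\Bigr). \label{eq:tone}
\end{align}
The procedure $\Test(I,\sigma,r)$ repeats this experiment independently in $2^{13}r^5$ mini-slots and returns the fraction that contain a tone. Estimation from random responses \cite{greenberg} and sequential testing \cite{wald} are classical. What we need in addition is a test that is short on average unless it leads to an acceptance, even when the strengths are borderline.

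\begin{algorithm}[t]
\For{$r=1$ \KwTo $m$}{
 \If{$\Test(\{k_r,\dots,k_m\},48R^2,r)<\frac1{16r}+\frac{m+1-r}{16R^2}$\label{line:scan}}{stop testing this block\;}
 \For{$u=1$ \KwTo $j(k_r)$}{
  \If{$\Test(\{k_r\},1,u)<\frac34+\frac1{16u}$\label{line:verify}}{reject $k_r$ and leave the inner loop\;}
 }
 Accept $k_r$ if it was not rejected\;
}
\caption{Testing a block $k_1<\dots<k_m$ of $m\le R^2$ window levels.}
\label{alg:scan}
\end{algorithm}

Alg.~\ref{alg:scan} achieves this with decreasing thresholds. Line~\ref{line:scan} \textit{scans} the remaining levels together, and Line~\ref{line:verify} \textit{verifies} a single level. If the scan passes stage $r$ but fails the lower threshold of stage $r+1$, then either a rare sampling error has occurred or level $k_r$ is strong enough that it is likely to be accepted.

\begin{lemma}\label{lem:scan}
Fix the strengths and heights in a block. Alg.~\ref{alg:scan} has the following properties.
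\begin{enumerate}
\item[(a)] If $x_k\ge8R^2$, it accepts $k$ with probability at least $1/2$.
\item[(b)] If $x_k\le1$, it accepts $k$ with probability at most $16^{-j(k)}$.
\item[(c)] It uses $O\bigl(1+\E\sum_{k\text{ accepted}}j(k)^6\bigr)$ mini-slots in expectation.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scan}.
\end{proof}

\subsection{Online Scheduling Algorithm}\label{sec:online}
\begin{algorithm}[t]
$n\leftarrow0$, $y_0\leftarrow R^2$, $D\leftarrow R$\;
\tcc{In every slot $t$:}
Make the slot active with probability $1/R$\;
\eIf{the slot is active}{
 $n\leftarrow n+1$, and compute $\psi_n$ by Eq.~\eqref{eq:floor}\;
 Double or halve $D$ until $D=D(t)$\;\label{line:D}
 Cut the window into consecutive blocks of $R^2$ levels (the last may be shorter), and run Alg.~\ref{alg:scan} on each\;
 $y_n\leftarrow$ the cost of the highest accepted level, or $0$\;
 $d(t)\leftarrow$ the largest $k\ge0$ with $C_k\le\max\{y_n,\psi_n\}$\;
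}{
 $d(t)\leftarrow0$\;
}
\caption{Scheduling with limited feedback.}
\label{alg:main}
\end{algorithm}

Alg.~\ref{alg:main} is the complete scheduler. Line~\ref{line:D} uses mini-slots in which the users with $h_i(t)>z$ send a tone, for successive values $z\in\{R,2R,\dots\}$. Moving from $D$ to $D'$ takes at most $2+|\log(D'/D)|$ of them. On the control channel, the AP only has to flag the active slots and echo the bits it hears. From these, every user can follow the algorithm.

The floor has two roles. By Lemma~\ref{lem:scan}(b), it bounds the expected energy lost to false alarms. It also limits the feedback, because an acceptance at a large height raises the floor and so cannot recur often.

\begin{theorem}\label{thm:upper}
For every integer $R\ge1$, Alg.~\ref{alg:main} is $O(R)$-competitive and has feedback rate $O(1/R+\Lambda/R^3)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
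\end{proof}

The exponent $3$ has a simple explanation. An AP that tolerates ages $R$ times too large may ignore all but a $1/R$ fraction of the slots. Those ages also make a good opportunity $R^2$ times stronger, so $R^2$ levels can share one test.

\subsection{Channel-Agnostic Scheduling Algorithm}\label{sec:agnostic}
When the feedback rate is very low, a periodic schedule is enough.

\begin{theorem}\label{thm:periodic}
Broadcasting at level $M$ in the slots that are multiples of $\lceil\sqrt{C_M}\rceil$ uses no feedback and is $6\sqrt\rho$-competitive.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:periodic}.
\end{proof}

\section{Lower Bounds}

\subsection{Report Algorithms}
To show that our bounds do not come from a weakness of the tone channel, we allow much richer feedback. In a \textit{report algorithm}, all coin flips and all past channel states are public. Within a slot, the AP makes finitely many adaptive calls to individual users. A called user, knowing the public information and its own current state, either stays silent or sends a \textit{report} of any length. Everyone observes the response. Calls and silence are free, and only reports are counted. The AP \textit{listens} in a slot if it makes at least one call.

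A mini-slot can be simulated with at most one report, by calling the users in turn until one of them would send a tone. An algorithm with feedback rate at most $b$ therefore satisfies the hypotheses of both parts of the next theorem.

\begin{theorem}\label{thm:lower}
Suppose that $C_1\ge10^8\rho^2$, and consider a $\gamma$-competitive report algorithm.
\begin{enumerate}
\item[(a)] If, for all $T$ and $\mathbf s$, it listens in at most $bT$ slots in expectation, then $\gamma=\Omega(\min\{\sqrt\rho,1/b\})$.
\item[(b)] If, for all $T$ and $\mathbf s$, it uses at most $bT$ reports in expectation, then $\gamma=\Omega(\min\{\sqrt\Lambda,(\Lambda/b)^{1/3}\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (b) uses $\Theta(\Lambda)$ classes of users that contribute comparably to the optimal cost. Occasionally a whole class has good channels at once. At other times a few of its members do, and no member can tell the two situations apart. The AP must therefore pay separately to watch each class. This is a direct-sum argument in the spirit of communication lower bounds for set disjointness \cite{baryossef}, although we use no result from that area. The hard channels are independent and identically distributed over slots, and their distribution may be known to the AP.

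\subsection{The Optimal Trade-off}
\begin{theorem}\label{thm:main}
Fix any $N$, any power levels and any $b\ge0$, and let $\Gamma(b)$ be given by Eq.~\eqref{eq:law}. For every weight $\mathcal W$ with $C_1\ge1$, some algorithm with feedback rate at most $b$ is $O(\Gamma(b))$-competitive. For every weight with $C_1\ge10^8\rho^2$, every algorithm with feedback rate at most $b$ has competitive ratio $\Omega(\Gamma(b))$.
\end{theorem}
\begin{proof}
If $\Gamma(b)=\sqrt\rho$, the upper bound is Theorem~\ref{thm:periodic}. Otherwise, apply Theorem~\ref{thm:upper} with $R=\lceil K(1/b+(\Lambda/b)^{1/3})\rceil$ for a large absolute constant $K$.

For the lower bound, every ratio is at least $1$. If $b<\Lambda^{-1/2}$, then $(\Lambda/b)^{1/3}\le1/b$, and Theorem~\ref{thm:lower}(a) suffices. Otherwise $1/b\le(\Lambda/b)^{1/3}\le\sqrt\Lambda$, and Theorem~\ref{thm:lower}(b) suffices.
\end{proof}

For example, take dense levels with $\rho\ge N\ge2$. In the worst case over $\mathcal W$, the optimal ratio is $\Theta(\sqrt\rho)$ with no feedback and $\Theta((\log N)^{1/3})$ with one bit per slot. It stays bounded as $N$ grows if and only if $b=\Omega(\log N)$.

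\subsection{Fixed-Length Feedback}
Alg.~\ref{alg:main} saves feedback in most slots and spends it in bursts. The next theorem shows that this cannot be avoided if the guarantee is to hold for all weights. It uses a weight that is exponentially large in $N$.

\begin{theorem}\label{thm:cap}
Let $N\ge2$, let $b\ge0$ be an integer, and suppose that $C_1\ge4^{N+1}N^2$. A report algorithm that never uses more than $b$ reports in a slot has competitive ratio
\begin{align*}
\Omega\Bigl(\min\Bigl\{\sqrt\rho,\sqrt{N/(b+\log N)}\Bigr\}\Bigr).
\end{align*}
The same holds for at most $b$ mini-slots in each slot.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

Thus, when $\rho\ge N$ and $N$ is large, a constant ratio for all weights requires a cap of $\Omega(N)$, although an average of $O(\log N)$ bits suffices.

\section{Conclusion}
This study determined, up to constant factors and in the worst case over the energy weight, the best competitive ratio for timely broadcast at every average feedback rate. Channel information matters greatly, but most of its value is obtained from one bit per slot shared by all users. Our constants are large and have not been optimized. Reducing them, and allowing delayed or noisy feedback, remain open.

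\appendices

\section{Proof of Lemma~\ref{lem:scan}}\label{app:scan}
Imagine that all the tests are drawn independently in advance, and that the algorithm reads and pays for only those it reaches. Let $\delta_r=1/(64r^2)$. Call a test with third argument $r$ \textit{accurate} if it differs from its mean by less than $\delta_r$. Hoeffding's inequality \cite{hoeffding} bounds each tail of an average of $n$ independent bits, at distance $\delta$ from its mean, by $e^{-2n\delta^2}$. The test is therefore inaccurate with probability at most $2e^{-4r}\le16^{-r}$. Note also that
\begin{align}
\frac1{16r}-\frac1{16(r+1)}\ge\delta_r+\delta_{r+1}. \label{eq:gap}
\end{align}

\textit{Verification.} All verification tests of level $k$ have mean $1-e^{-x_k}$, and their thresholds lie in $(3/4,13/16]$. If $x_k\le1$, the mean is below $0.64$. Acceptance then requires test $j(k)$ to be inaccurate, which proves (b). If $x_k\ge3$, the mean exceeds $0.95$ and every accurate test passes. Such a level passes verification with probability at least $1-\sum_{u\ge1}16^{-u}=14/15$.

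For any $x_k$, Eq.~\eqref{eq:gap} shows that stage $u$ cannot pass and stage $u+1$ fail if both are accurate. Rejection at stage $u+1$ thus has probability at most $2\cdot16^{-u}$, and it uses $O(u^6)$ mini-slots. Rejection at stage $1$ uses $O(1)$. Hence the cost of a verification, counted only when it rejects, has expectation $O(1)$. An accepting verification costs $O(j(k)^6)$.

\textit{Scan.} The scan thresholds are at most $1/8$. If $x_k\ge8R^2$, then by Eq.~\eqref{eq:tone} every scan test containing $k$ has mean at least $1-e^{-1/6}>1/8+1/64$, so it passes if it is accurate. Level $k$ is therefore accepted with probability at least $1-2/15$. This proves (a).

Let $p_r$ be the mean of scan test $r$, let $p_{m+1}=0$, and let $r^*$ be the number of scan stages passed. Regard stage $m+1$ as an accurate test that returns $0$ and so fails its threshold $1/(16(m+1))$. If $r^*=r\ge1$ and tests $r$ and $r+1$ are accurate, Eqs.~\eqref{eq:tone} and~\eqref{eq:gap} give
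\begin{align*}
\frac{x_{k_r}}{48R^2}\ge p_r-p_{r+1}>\frac1{16R^2},
\end{align*}
so $x_{k_r}>3$. Consequently, if $x_{k_r}\le3$, then $\Pr(r^*=r)\le2\cdot16^{-r}$. If $x_{k_r}>3$, then
\begin{align*}
\Pr(r^*=r)\le\Pr(r^*\ge r)\le\tfrac{15}{14}\Pr(k_r\text{ is accepted}).
\end{align*}
Since $j(k_r)\ge r$, we obtain
\begin{align*}
\E[(r^*+1)^6]=O\Bigl(1+\E\sum_{k\text{ accepted}}j(k)^6\Bigr).
\end{align*}
The scan uses $O((r^*+1)^6)$ mini-slots. The number $r^*$ of verifications is independent of the verification tests, so the rejecting verifications use $O(\E[r^*])$ in expectation. Adding the accepting verifications proves (c).

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix $T$, $\mathbf s$ and an optimal schedule $d^*$, and write $\OPT=\OPT(\mathbf s)$. Let $\nu$ be the number of active slots, so that $\E[\nu]=T/R$.

Cutting the horizon after each slot in which a user is served divides it into that user's \textit{cycles}. In a cycle of length $\lambda$, the value $h_i$ runs through $1,\dots,\lambda$. For Alg.~\ref{alg:main}, define
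\begin{align*}
Q=\frac1N\E\sum_{i,t}h_i(t),\qquad
G(t)=\frac1N\sum_{i\text{ served in slot }t}h_i(t)^2.
\end{align*}
The expected age cost is at most $Q$, which is finite. Summing over the cycles of all users gives
\begin{align}
\E\sum_tG(t)\le\frac1N\E\sum_{\text{cycles}}\lambda^2\le2Q. \label{eq:G}
\end{align}

\subsection{Age Cost}
Call user $i$ \textit{relevant} in slot $t$ if $h_i(t)\ge D(t)/(32N)$. Let $H(t)$ be the sum of $h_i(t)^2/N$ over the relevant users that $d^*$ serves in slot $t$. The ages here are those under Alg.~\ref{alg:main}.

\begin{lemma}\label{lem:drift}
Let $\mathcal F_t$ be the history before slot $t$. Then
\begin{align*}
H(t)\le2R\,\E[G(t)\mid\mathcal F_t]+16R^2C_{d^*(t)}.
\end{align*}
\end{lemma}
\begin{proof}
Since $H(t)\le D(t)^2$, we may assume that $C_{d^*(t)}\le D(t)^2$. The history and $\mathbf s$ determine the floor $\psi$, the window and the strengths that apply if slot $t$ is active. Call a window level \textit{heavy} if its strength is at least $8R^2$. Let $S$ be the set of users $i$ that have $C_{s_i(t)}\le\psi$ or are assigned to a heavy level.

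All of $S$ is served if the slot is active and the highest heavy level, when there is one, is accepted. By Lemma~\ref{lem:scan}(a), this has probability at least $1/(2R)$. Thus $S$ contributes at most $2R\,\E[G(t)\mid\mathcal F_t]$ to $H(t)$.

Now let $i\notin S$ be a relevant user served by $d^*$. Then $\psi<C_{s_i(t)}\le D(t)^2$. Suppose that $s_i(t)$ is outside the window. By Eq.~\eqref{eq:window}, $C_{s_i(t)+1}<\ell(t)$. The highest level of cost below $\ell(t)$ is then the lowest level of the window, and $i$ is assigned to it. Its strength is at least
\begin{align*}
\frac{h_i(t)^2}{N\ell(t)}\ge\frac{D(t)^2}{2^{10}N^3\ell(t)}=8R^2,
\end{align*}
which contradicts $i\notin S$. So $i$ is assigned to the level $s_i(t)\le d^*(t)$, and this level is not heavy. By Eq.~\eqref{eq:thin}, all such users together contribute at most $8R^2\sum_{k\le d^*(t)}C_k\le16R^2C_{d^*(t)}$.
\end{proof}

Lemma~\ref{lem:drift} and Eq.~\eqref{eq:G} yield
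\begin{align}
\E\sum_tH(t)\le4RQ+16R^2\OPT. \label{eq:H}
\end{align}

Consider a cycle $\{t+1,\dots,t+\Delta\}$ of user $i$ under the \textit{optimal} schedule. Either $t=0$ or $d^*$ serves $i$ in slot $t$. The optimal ages in this cycle sum to at least $\Delta(\Delta-1)/2$. Summing over the optimal cycles of all users gives
\begin{align}
\frac1N\sum\Delta^2\le2\OPT+T\le3\OPT. \label{eq:Delta}
\end{align}
Under Alg.~\ref{alg:main}, $h_i$ rises by at most one per slot, so
\begin{align}
\sum_{\tau=t+1}^{t+\Delta}h_i(\tau)\le h_i(t)\Delta+\Delta^2. \label{eq:cycle}
\end{align}
We bound the contribution of the terms $h_i(t)\Delta$ to $Q$ in three cases.

\textit{Case 1: $h_i(t)\le\max\{\Delta,R\}$.} This includes $t=0$. Here $h_i(t)\Delta\le R\Delta^2$, so these cycles contribute at most $3R\,\OPT$.

\textit{Case 2: Case 1 fails and $i$ is relevant in slot $t$.} Use $h_i(t)\Delta\le h_i(t)^2/(16R)+4R\Delta^2$. By Eqs.~\eqref{eq:H} and~\eqref{eq:Delta}, these cycles contribute at most $Q/4+13R\,\OPT$.

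\textit{Case 3: all other cycles.} Here $h(t)>R$, so $D(t)<2h(t)$ and $h_i(t)<h(t)/(16N)$. Also $\Delta<h(t)$. For $1\le\tau\le T$, define
\begin{align*}
Z(\tau)=\max\{h(t'):\ 1\le t'\le\tau\le t'+h(t')\}.
\end{align*}
Then $Z(\tau)\ge h(t)$ throughout the cycle, and hence
\begin{align*}
h_i(t)\Delta\le\frac1{16N}\sum_{\tau=t+1}^{t+\Delta}Z(\tau).
\end{align*}
The optimal cycles of one user are disjoint, so Case~3 contributes at most $\E\sum_\tau Z(\tau)/(16N)$. Each $Z(\tau)$ equals $h_{i'}(t')$ for some user $i'$ and some slot $t'$ as in its definition. The cycle of $i'$ under Alg.~\ref{alg:main} that contains $t'$ has length $\lambda\ge Z(\tau)$, and $\tau$ lies in that cycle or in the following $\lambda$ slots. Hence $\sum_\tau Z(\tau)\le2\sum_{\text{cycles}}\lambda^2$, whose expectation is at most $4NQ$ by Eq.~\eqref{eq:G}. Case~3 therefore contributes at most $Q/4$.

Summing Eq.~\eqref{eq:cycle} gives $Q\le Q/2+(16R+3)\OPT$, so
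\begin{align}
Q\le38R\,\OPT. \label{eq:Q}
\end{align}

\subsection{Transmission Cost}
Let $Y=\E\sum_{n=1}^\nu y_n$ and $\Psi=\E\sum_{n=1}^\nu\psi_n$. Both are finite, and the expected transmission cost is at most $Y+\Psi$. Replace the maximum in Eq.~\eqref{eq:floor} by a sum and use $\sum_{z\ge2}z^{-2}<1$. This gives
\begin{align*}
\Psi\le R^2\Pr(\nu\ge1)+Y\le RT+Y.
\end{align*}

Let $t$ be the $n$-th active slot. If the highest accepted level has strength above $1$, then $y_n\le G(t)$, because all users assigned to that level are served. The levels of strength at most $1$ have distinct heights. By Lemma~\ref{lem:scan}(b), they contribute at most
\begin{align*}
\sum_{j\ge1}2^j\psi_n16^{-j}=\psi_n/7
\end{align*}
to the conditional expectation of $y_n$. Thus $Y\le2Q+\Psi/7$ by Eq.~\eqref{eq:G}, and so $Y+\Psi=O(Q+RT)$. Together with Eq.~\eqref{eq:Q} and $T\le\OPT$, this proves that the algorithm is $O(R)$-competitive.

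\subsection{Feedback Rate}
First consider Line~\ref{line:D}. If an active slot comes $g$ slots after the previous one (or after time $0$), then $h$ has risen by at most $g$. Since $D\ge R$, the value $\log D$ rises by at most $1+\log(1+g/R)\le2+g/R$. Because $D$ starts at its minimum, the total decrease of $\log D$ is at most its total increase. Line~\ref{line:D} thus uses $O(\nu+T/R)$ mini-slots in all.

Each active slot has $O(1+(\Lambda+\log R)/R^2)=O(1+\Lambda/R^2)$ blocks. Let $j_n$ be the largest height accepted in the $n$-th active slot, or $0$ if there is none. Since the heights are distinct, Lemma~\ref{lem:scan}(c) bounds the expected number of mini-slots in all runs of Alg.~\ref{alg:scan} by
\begin{align*}
O\Bigl(\frac TR\Bigl(1+\frac\Lambda{R^2}\Bigr)+\E\sum_{n=1}^\nu j_n^7\Bigr).
\end{align*}
The following lemma completes the proof.

\begin{lemma}
On every sample path, $\sum_{n=1}^\nu j_n^7=O(\nu+T/R)$.
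\end{lemma}
\begin{proof}
Put $U=2\log(1+2T/R)$. Every accepted level costs at most $D(t)^2\le(R+2T)^2$, so $y_n\le2^Uy_0$ for all $n$.

Fix an integer $j\ge1$. Let $n_1<\dots<n_{q_j}$ be the indices with $j_n>j$, and put $n_0=0$ and $z_r=n_r-n_{r-1}+1$. Then $\sum_rz_r\le2\nu$, and
\begin{align*}
y_{n_r}>2^j\psi_{n_r}\ge2^jy_{n_{r-1}}/z_r^2.
\end{align*}
Take logarithms, sum over $r$, and use $\log z\le j/4+2^{-j/4}z$. We get
\begin{align*}
jq_j\le U+2\sum_r\log z_r\le U+\frac{jq_j}2+4\nu2^{-j/4},
\end{align*}
that is, $jq_j\le2U+8\nu2^{-j/4}$. If $j\ge4U$ and $q_j\ge1$, then $2U\le jq_j/2$, and so $jq_j\le16\nu2^{-j/4}$. Using the first bound for $j<4U$ and the second for $j\ge4U$,
\begin{align*}
\sum_nj_n^7\le\nu+\sum_{j\ge1}(j+1)^7q_j=O(\nu+U^8).
\end{align*}
Finally, $U^8=O(T/R)$, since $(\log(1+2z))^8/z$ is bounded on $z>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:periodic}}\label{app:periodic}
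A user that is served at most $V$ times has at most $V+1$ cycles. The ages in a cycle of length $\lambda$ sum to at least $\lambda(\lambda-1)/2$. By convexity,
\begin{align}
\sum_{t=1}^Ta_i(t)\ge\frac{T^2}{2(V+1)}-\frac T2. \label{eq:convex}
\end{align}
Suppose that the optimal schedule transmits $V$ times. Since $T\le\OPT$,
\begin{align*}
\tfrac32\OPT\ge VC_1+\frac{T^2}{2(V+1)}\ge\tfrac12T\min\{T,\sqrt{C_1}\}.
\end{align*}
The last step is immediate for $V=0$, and for $V\ge1$ it follows from $VC_1+T^2/(4V)\ge T\sqrt{C_1}$.

Under the periodic schedule, every age is at most $\min\{T,\sqrt{C_M}\}$. The transmission cost is at most $T\sqrt{C_M}$, and it is zero if $T<\sqrt{C_M}$. The total is therefore at most $2T\min\{T,\sqrt{C_M}\}\le6\sqrt\rho\,\OPT$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We draw $\mathbf s$ at random, independently of the algorithm's coins. The bounds on the algorithm's cost and feedback remain valid after averaging over $\mathbf s$. The \textit{frequency} of an event is its probability averaged over the $T$ slots.

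We use two facts. First, a user that is served independently with probability at least $p$ in each slot has expected age at most $1/p$. Second, suppose that the members of a group are served with average frequency at most $v$. By Eq.~\eqref{eq:convex} and Jensen's inequality, their expected age, averaged over members and slots, is at least
\begin{align}
\frac1{2(v+1/T)}-\frac12. \label{eq:rateage}
\end{align}

\subsection{Part (a)}
We may assume $\rho>1$. Let $p=C_1^{-1/2}\le1/\rho$. Each slot is independently \textit{good} with probability $p$. All users have state $1$ in a good slot and state $M$ otherwise. Transmitting at level $1$ in the good slots has expected cost at most $pC_1+1/p=2/p$ per slot.

The algorithm therefore pays at most $2\gamma/p$ per slot. It transmits with frequency at most $2\gamma p$, and it uses level $M$ with frequency at most $2\gamma p/\rho$. The decision to listen is independent of the current state, and so is any decision made without listening. Hence users are served with frequency at most
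\begin{align*}
v=pb+p\cdot2\gamma p+2\gamma p/\rho\le p(b+4\gamma/\rho).
\end{align*}
Letting $T\to\infty$ in Eq.~\eqref{eq:rateage} gives $1/(2v)\le2\gamma/p+1/2\le5\gamma/(2p)$. Thus $5\gamma b+20\gamma^2/\rho\ge1$, and $\gamma\ge\min\{1/(10b),\sqrt{\rho/40}\}$.

\subsection{Part (b)}
We may assume that $1\le\gamma\le\sqrt\Lambda$ and that $\Lambda$ exceeds a large absolute constant. Put
\begin{align*}
L=\lfloor\Lambda/3\rfloor,\qquad q=10^{-4}\gamma^{-2}.
\end{align*}

\textit{Classes.} Take $\Lambda$ levels as in the definition of $\Lambda$, and note that $\min\{N,\rho\}\ge2^{\Lambda-1}\ge\Lambda$. Either the lowest $L$ of them or the next $L$ span a cost ratio of at most $\sqrt N$. Denote those levels by $l_1<\dots<l_L$ and their costs by $c_1,\dots,c_L$. Then
\begin{align*}
c_{k+1}\ge2c_k,\qquad c_L\le\sqrt N\,c_1,\qquad C_M\ge2^Lc_L.
\end{align*}
For $k\ge2$, class $k$ consists of $N_k=\lfloor Nc_1/(2c_k)\rfloor$ users. These classes contain at most $N/2$ users in all, and class $1$ consists of the rest. For all $k$,
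\begin{align}
\frac{c_1}{4c_k}\le\frac{N_k}N\le\frac{c_1}{c_k},\qquad N_k\ge\frac{\sqrt N}4\ge2^L. \label{eq:sizes}
\end{align}

\textit{Channels.} A member of class $k$ is either \textit{near} (state $l_k$) or \textit{far} (state $M$). The states are independent across slots and across classes. With probability $p_k=\sqrt{c_1}/c_k$, class $k$ \textit{gathers}, meaning that all its members are near. Since $C_1\ge10^8\Lambda^2$, we have $p_k\le q$.

Otherwise, each member is near independently with probability $q$, with one exception: if more than $2qN_k$ members come out near, all are made far. A binomial variable with mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$, by the Chernoff bound. The exception thus has probability at most $\epsilon=\exp(-q2^L/3)$.

\textit{Budgets.} Consider the schedule that transmits at the level of the highest gathering class and idles if there is none. By Eq.~\eqref{eq:sizes}, its expected cost per slot is at most
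\begin{align*}
\sum_{k=1}^L\Bigl(p_kc_k+\frac{N_k}{Np_k}\Bigr)\le2L\sqrt{c_1}.
\end{align*}
The algorithm therefore pays at most $2\gamma L\sqrt{c_1}$ per slot.

Let $A_k$ be the event that $d(t)\ge l_k$, and let $B_k$ be the event that a member of class $k$ reports in slot $t$. Denote their frequencies by $f_k$ and $\mu_k$. Since the costs $c_k$ at least double, $\sum_kc_k\mathbf 1_{A_k}\le2C_{d(t)}$. Hence $\sum_kf_k/p_k\le4\gamma L$. Also $\sum_k\mu_k\le b$. By Markov's inequality, at least $L/2$ classes satisfy
\begin{align}
f_k\le16\gamma p_k\quad\text{and}\quad\mu_k\le4b/L. \label{eq:cheap}
\end{align}
Moreover, for every $k$, the frequency $f$ of level $M$ satisfies $f\le2\gamma L\sqrt{c_1}/C_M\le2\gamma L2^{-L}p_k$.

The next lemma limits how often a gathering can be detected.

\begin{lemma}\label{lem:silence}
Fix a slot, the past, all coins, and the current states outside class $k$. Let $P_q$ be the law under which the members of class $k$ are near independently with probability $q$. If $A_k$ occurs when class $k$ gathers, then $P_q(A_k)+P_q(B_k)/q\ge1$.
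\end{lemma}
\begin{proof}
Follow the AP's calls for as long as every called member of class $k$ would be silent in both of its states. This part of the execution does not depend on the states in class $k$. If it reaches the AP's decision, then that decision is the same for all such states, and $P_q(A_k)=1$. Otherwise it reaches a member that reports in at least one of its two states. That state has probability at least $\min\{q,1-q\}=q$, so $P_q(B_k)\ge q$.
\end{proof}

Under the conditioning of Lemma~\ref{lem:silence}, the true probability of any event $X$ is at least $(1-p_k)(P_q(X)-\epsilon)$. Hence $P_q(X)\le2\Pr(X)+\epsilon$. Whether class $k$ gathers is independent of everything fixed in the lemma. Averaging the lemma therefore shows that the event ``class $k$ gathers and $A_k$ occurs'' has frequency at most
\begin{align*}
p_k\bigl(2f_k+2\mu_k/q+2\epsilon/q\bigr).
\end{align*}
When class $k$ does not gather, a transmission below level $M$ serves at most a $2q$ fraction of it, and only if $A_k$ occurs. Such transmissions, together with those at level $M$, add at most $2qf_k+f$ to the average service frequency of the class. Using $p_k\le q$, we conclude that a class satisfying Eq.~\eqref{eq:cheap} is served with average frequency at most $p_k\eta$, where
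\begin{align*}
\eta=\frac{8b}{qL}+64\gamma q+\frac{2\epsilon}q+2\gamma L2^{-L}.
\end{align*}

\textit{Age cost.} Apply Eq.~\eqref{eq:rateage} to these classes, use Eq.~\eqref{eq:sizes}, and let $T\to\infty$. This gives
\begin{align*}
2\gamma L\sqrt{c_1}\ge\frac L2\cdot\frac{\sqrt{c_1}}{8\eta}-\frac12,
\end{align*}
so $\gamma\eta\ge1/40$. Now $64\gamma^2q=0.0064$. Since $\gamma^2\le\Lambda\le3L+2$, the quantity $2\gamma\epsilon/q+2\gamma^2L2^{-L}$ tends to zero as $\Lambda\to\infty$, uniformly in $\gamma$. We may thus assume that it is at most $0.005$. It follows that $8\gamma b/(qL)\ge0.01$, that is,
\begin{align*}
\gamma^3b\ge\frac L{8\cdot10^6}.
\end{align*}
This proves part (b).

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}
Let the algorithm be $\gamma$-competitive. We may assume $\rho>1$. Put $p=C_1^{-1/2}\le2^{-N-1}/N$ and $m=4b+\lceil8\ln N\rceil$. In each slot, a set of near users has state $1$ and all others have state $M$. Slots are independent. With probability $p$ the slot is \textit{good}, and the near set is a uniformly random subset of the users. Otherwise the slot is a \textit{decoy}, and the near set is uniform among the subsets of size at most $m$.

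Transmitting at level $1$ in the good slots has expected cost at most $pC_1+2/p=3/p$ per slot. The algorithm therefore transmits with frequency at most $3\gamma p$, and it uses level $M$ with frequency at most $3\gamma p/\rho$.

Fix a slot, the past and all coins. A call is \textit{informative} if the called user's state has not yet been revealed and its response differs between its two states. Such a call reveals the state, and at least one of its two responses is a report. Other calls reveal nothing. In a good slot the unrevealed states are independent fair bits, so each informative call produces a report with conditional probability at least $1/2$. There are at most $b\le m/4$ reports. By Hoeffding's inequality, a good slot has more than $m$ informative calls with probability at most $e^{-m/8}\le1/N$.

Suppose that some near set leads to a transmission after at most $m$ informative calls. The set consisting only of the users revealed to be near produces the same execution. This set has size at most $m$, so it has probability at least $2^{-N}$ in a decoy slot. Whether or not such a set exists, we have
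\begin{align*}
\Pr(\text{transmit}\mid\text{good})\le\frac1N+2^N\Pr(\text{transmit}\mid\text{decoy}).
\end{align*}
Averaged over the past, the coins and the slots, the right side is at most $1/N+2^{N+1}\cdot3\gamma p\le(1+3\gamma)/N$.

In a decoy slot, a transmission below level $M$ serves at most $m$ users. Users are therefore served with average frequency at most
\begin{align*}
v=\frac{p(1+3\gamma)}N+\frac{3\gamma pm}N+\frac{3\gamma p}\rho
\le\gamma p\Bigl(\frac{7m}N+\frac3\rho\Bigr).
\end{align*}
Letting $T\to\infty$ in Eq.~\eqref{eq:rateage} gives $1/(2v)\le3\gamma/p+1/2\le7\gamma/(2p)$. Hence $\gamma^2(49m/N+21/\rho)\ge1$, which proves the theorem.

\end{document}
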